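# On a Short Convergence Proof for Multi-Server Federated Learning with Overlapping Areas

Claude

*Autonomous unpublished manuscript*

**Abstract**—In multi-server federated learning, a client covered by several servers starts its local training from the average of their models. Qu, Li, Xu, Tang, Lu and Liu stated a non-convex convergence bound for this scheme, MS-FedAvg, under full client participation. That bound cannot be proved as printed: it fails for two servers and two quadratic losses, because the algorithm counts each client once per covering server. We prove it for the correspondingly weighted objective, under the original assumptions and on connected networks. The proof measures each error by one norm over the whole run and reduces to three linear inequalities between three numbers. No recursion over local steps or consensus errors has to be unrolled. The entire published range of learning rates is covered when the spectral gap is at least 1/2. It is covered on every connected network if the optimal value is replaced by the weighted mean of the clients' optimal values. For one server, the published inequality holds with the absolute constant 1/40.

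## 1 Introduction

Federated learning (FL) trains a model on data that remain with the clients [2]. Several nearby servers can be reached faster than one distant server, and clients in overlapping coverage areas can carry information between them [3]. Qu et al. [1] combined this architecture with separate client and server learning rates and called the result MS-FedAvg. Their main result [1, Theorem 1] bounds the gradient norm for non-convex losses, non-iid data and full participation.

The usual route to such a bound has two layers. A recursion over the local steps bounds the squared client drift, and the result is inserted into a descent inequality [4], [5]. When the clients start from different models, a recursion over rounds is also needed for the consensus error [6]. Both recursions concern squared norms, so they require Young's inequality with tuned parameters.

We work with unsquared norms of entire trajectories. Each recursion then becomes a single use of the triangle inequality. However, **the printed theorem is false for general multi-server networks, so what we prove is a corrected statement.** The contributions are the following.

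1) We refute [1, Theorem 1], whether it is read as a statement about the global model or about a regional model (Proposition 1).

2) We give a short, self-contained proof of a bound for the objective that the algorithm does optimize (Theorem 1). It implies the published inequality for that objective, with an explicit constant, and the linear speedup (Corollaries 1 and 2).

3) On weakly connected networks Theorem 1 needs one extra condition on the learning rates. We remove it when each client loss is bounded below (Theorem 2).

Sections 2 and 3 describe the setting, and Section 4 states the results. Section 5 compares the proofs and lists the departures from [1]. Section 6 credits earlier work, and Section 7 concludes. Lemma 1 and Theorem 1, which form the main argument, are proved in Appendices A and B.

## 2 Preliminary of FL

There are $N$ clients with losses $F_i(w)=\mathbb E_{\xi\sim D_i}F_i(w,\xi)$ on $\mathbb R^d$. The nominal objective is $f=\frac1N\sum_iF_i$, and $|\cdot|$ is the Euclidean norm. In round $t=0,\dots,T-1$, client $i$ starts from a model $x_i^{t,0}$ and takes $E$ steps

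$$x_i^{t,e+1}=x_i^{t,e}-\eta_l\nabla F_i(x_i^{t,e},\xi_i^{t,e}),\qquad 0\le e<E, \tag{1}$$

with mutually independent samples $\xi_i^{t,e}\sim D_i$. In single-server FedAvg with two-sided learning rates [4], [5], every client starts from the server's model. The server then adds $\eta_g$ times the average increment $x_i^{t,E}-x_i^{t,0}$.

## 3 Multi-Server FedAvg (MS-FedAvg)

Server $m\in\{1,\dots,M\}$ covers a set $\mathcal N_m$ of $N_m\ge1$ clients and has regional objective $f_m=\frac1{N_m}\sum_{i\in\mathcal N_m}F_i$. Client $i$ reaches a set $\mathcal M_i$ of $M_i\ge1$ servers, called its *type*. Region $m$ contains $N_{m,\theta}$ clients of type $\theta$. All servers start from $w_m^0=w_0$, and a round consists of (1) together with

$$x_i^{t,0}=\frac1{M_i}\sum_{m\in\mathcal M_i}w_m^t,\qquad
w_m^{t+1}=\frac1{N_m}\sum_{i\in\mathcal N_m}\Big(x_i^{t,0}+\eta_g\big(x_i^{t,E}-x_i^{t,0}\big)\Big). \tag{2}$$

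For $\eta_g=1$ this is exactly Algorithm 1 of [1]. For other values, the printed algorithm multiplies the model itself by $\eta_g$, which cannot be intended. With one client, $F_1=\frac12(w-1)^2$, $w_0=0$, $\eta_l\le 1$ and $\eta_g=\frac12$, the server model would never leave $[0,\frac12]$. We therefore apply $\eta_g$ to the increment, as in Section 2.

Call $(i,m)$ a *link* if $i\in\mathcal N_m$. The network is *connected* if the bipartite graph of links is connected. Let $S=\sum_iM_i=\sum_mN_m$ be the number of links and $\bar N=S/M$ the mean region size. Put

$$\mu_i=\frac{M_i}{S}\le\frac1{\bar N},\qquad \pi_m=\frac{N_m}{S},\qquad
\tilde f=\sum_i\mu_iF_i=\sum_m\pi_mf_m,\qquad \bar w^t=\sum_m\pi_mw_m^t. \tag{3}$$

If the regions have equal size, then $\tilde f=\frac1M\sum_mf_m$, and $\bar w^t$ is the global model $\hat w^t=\frac1M\sum_mw_m^t$ of [1]. If all $M_i$ are equal, then $\tilde f=f$.

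Give client families $x=(x_i)$ the norm $\|x\|^2=\sum_i\mu_i|x_i|^2$, and server families $v=(v_m)$ the norm $\|v\|^2=\sum_m\pi_m|v_m|^2$. A vector is identified with the constant family. A bar denotes the weighted mean, and $x^\perp=x-\bar x$. Thus $\|x\|^2=|\bar x|^2+\|x^\perp\|^2$.

The two averages in (2) are

$$(Av)_i=\frac1{M_i}\sum_{m\in\mathcal M_i}v_m,\qquad (Rx)_m=\frac1{N_m}\sum_{i\in\mathcal N_m}x_i .$$

They are adjoint, since $\langle x,Av\rangle$ and $\langle Rx,v\rangle$ both equal the average of $x_i\cdot v_m$ over links. They fix constants, preserve means, and do not increase norms, by Jensen's inequality. Hence $Q=AR$ is self-adjoint with spectrum in $[0,1]$. Let $\lambda$ be its norm on mean-zero families. For all $x$ and $v$,

$$\|(Qx)^\perp\|\le\lambda\|x^\perp\|, \tag{4}$$

$$\frac1S\sum_{\text{links}}|x_i-v_m|^2=\langle x,(I-Q)x\rangle+\|v-Rx\|^2\ \ge\ (1-\lambda)\|x^\perp\|^2. \tag{5}$$

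If $Qx=x$, the identity in (5) with $v=Rx$ gives $x_i=v_m$ on every link. So $\lambda<1$ on a connected network.

## 4 Convergence Analysis of MS-FedAvg

We use the four assumptions of [1]. The first is taken in its usual Lipschitz sense; [1] displays the quadratic upper bound that follows from it.

**Assumption 1** (Lipschitz gradient). Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2** (Unbiased estimator). $\mathbb E\nabla F_i(w,\xi)=\nabla F_i(w)$ for all $i$ and $w$.

**Assumption 3** (Local variance). $\mathbb E|\nabla F_i(w,\xi)-\nabla F_i(w)|^2\le\sigma_m^2$ for all $i\in\mathcal N_m$ and all $w$.

**Assumption 4** (Regional variance). $|\nabla F_i(x_i^{t,E})-\nabla f_m(w_m^{t+1})|^2\le\alpha_{m,\theta}^2$ for every round $t$ and every $i\in\mathcal N_m$ of type $\theta$.

Assumption 4 concerns only the end of each round, and we do not strengthen it. Only the link averages

$$\sigma^2=\frac1S\sum_mN_m\sigma_m^2,\qquad \alpha^2=\frac1S\sum_{m,\theta}N_{m,\theta}\alpha_{m,\theta}^2$$

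enter the proof. For a random sequence $y=(y^t)$ in a Euclidean space, define the $L^2$ norm

$$\|y\|_T=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|y^t\|^2\Big)^{1/2}.$$

Our only lemma is the descent inequality for biased SGD, written in this norm.

**Lemma 1.** *Let $\varphi\ge\varphi_*$ satisfy $\varphi(y+h)\le\varphi(y)+\langle\nabla\varphi(y),h\rangle+\frac\ell2\|h\|^2$ for all $y,h$, and let $0<\gamma\le1/\ell$. Suppose that $y^0$ is deterministic and*

$$y^{t+1}=y^t-\gamma\big(\nabla\varphi(y^t)+b^t+n^t\big),$$

*where all terms are square-integrable and $\mathbb E[n^t\mid y^t]=0$. Then*

$$\|\nabla\varphi(y)\|_T\le\sqrt{\frac{2(\varphi(y^0)-\varphi_*)}{\gamma T}}+\|b\|_T+\sqrt{\gamma\ell}\,\|n\|_T .$$

*Proof.* See Appendix A. $\square$

The lemma allows $b^t$ and $n^t$ to be correlated. We need this because later local gradients depend on earlier noise from the same round.

### 4.1 The Published Bound

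Theorem 1 of [1] asserts that Assumptions 1–4 and

$$\eta_l\le\min\Big\{\frac1{\sqrt{30}LE},\ \frac1{LE\eta_g}\Big\} \tag{6}$$

imply, for a constant $c>0$,

$$\min_{0\le t<T}\mathbb E|\nabla f(\hat w^t)|^2\le\frac{\Delta}{cMET\eta_g\eta_l}+\Psi. \tag{7}$$

Here $\Delta$ is the initial optimality gap and

$$\Psi=\frac1c\sum_m\Big[\frac{L\eta_g\eta_l}{2MN_m}\sigma_m^2+\sum_\theta\frac{5N_{m,\theta}EL^2\eta_l^2}{2MN_m}\Big(\sigma_m^2+\frac{6EN_{m,\theta}}{MN_m}\alpha_{m,\theta}^2\Big)\Big].$$

The surrounding text of [1] also suggests a regional reading, with $\nabla f_m(w_m^t)$ on the left.

**Proposition 1.** *The following failures occur with $d=E=L=1$, exact gradients, two servers and two clients.*

*(a) On a connected network with $\eta_g=1$, no $c>0$ independent of $\eta_l$ and $T$ makes (7) true. This remains so if $f$ is replaced by $f_1$, $f_2$ or $\frac12(f_1+f_2)$, and $\hat w^t$ by any convex combination of the regional models.*

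*(b) With $(\tilde f,\bar w^t)$ in place of $(f,\hat w^t)$, the constant $c$ cannot in general be independent of $\eta_g$ as well, even on a connected network.*

*(c) On a disconnected network, (7) can fail for $(\tilde f,\bar w^t)$ with $\eta_g=1$ and $\Psi=0$.*

*Proof.* See Appendix C. $\square$

### 4.2 Convergence Analysis for Full Client Participation

Set

$$\gamma=\eta_g\eta_lE,\qquad \kappa=\eta_lEL,\qquad \tau=\frac{\gamma L\lambda}{1-\lambda},\qquad r=\frac\sigma{\sqrt E}+\frac\alpha{\sqrt{1-\lambda}}.$$

**Theorem 1.** *Let Assumptions 1–4 hold on a connected network, with $\Delta=\tilde f(w_0)-\inf\tilde f<\infty$. Suppose that $\gamma L\le1$ and $q:=(3+2\tau)\kappa<1$. Then, with $K=1/(1-q)$,*

$$\|\nabla\tilde f(\bar w)\|_T\le K\left[\sqrt{\frac{2\Delta}{\gamma T}}+\sigma\sqrt{\frac{L\eta_g\eta_l}{\bar N}}+(\kappa+\tau)\,r\right]. \tag{8}$$

*Proof.* See Appendix B. $\square$

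To return to the form (7), let $\omega=1+\eta_g\lambda/(1-\lambda)$, and let $p$ be the smallest nonzero ratio $N_{m,\theta}/N_m$.

**Corollary 1.** *Inequality (8) implies (7) for $(\tilde f,\bar w^t)$, with the published $\Psi$ and*

$$c=\frac{p(1-\lambda)}{8K^2M^2\omega^2}.$$

*If (6) holds and $\tau\kappa\le1/\sqrt{30}$, then Theorem 1 applies and one may take $K=12$. The second condition follows from (6) whenever $\lambda\le\frac12$.*

**Corollary 2.** *Let $\eta_g=\sqrt{E\bar N}$, $\eta_l=1/(\sqrt TEL)$ and $T\ge\max\{30,\ E\bar N/(1-\lambda)^2\}$. Under the remaining hypotheses of Theorem 1,*

$$\min_{0\le t<T}\mathbb E|\nabla\tilde f(\bar w^t)|^2\le576\left[\frac{2L\Delta+\sigma^2}{\sqrt{\bar NET}}+\frac{\omega^2}T\Big(\frac{\sigma^2}E+\frac{\alpha^2}{1-\lambda}\Big)\right].$$

*Proof.* Both corollaries are derived in Appendix D. $\square$

**Remark 1.** Suppose that every client reaches every server, as happens when $M=1$. Then $\tilde f=f$, $\bar w^t=\hat w^t$, $\lambda=0$ and $p=\omega=1$. Also $K^2\le(1-3/\sqrt{30})^{-2}<5$ under (6). So (7) holds unchanged on the whole range (6), with $c=1/(40M^2)$. Applying the case $M=1$ to a region that overlaps no other proves the regional reading for that region.

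**Remark 2.** In the symmetric three-server network of the experiments in [1], the matrix $RA$ has diagonal entries $17/27$ and off-diagonal entries $5/27$. It has the same nonzero eigenvalues as $AR$, so $\lambda=4/9$. Corollary 1 therefore covers all of (6) on this network. The regions have equal size, so $\bar w^t=\hat w^t$.

### 4.3 Convergence Analysis for Weakly Connected Networks

When $\lambda>\frac12$, Theorem 1 may miss part of the range (6). A second application of Lemma 1 covers that part.

**Theorem 2.** *Let Assumptions 1–4 and (6) hold on a connected network, and let each $F_i$ be bounded below. Then (8), and hence (7) for $(\tilde f,\bar w^t)$, holds with*

$$K=\frac5{1-\lambda},\qquad \Delta=\tilde f(w_0)-\sum_i\mu_i\inf F_i .$$

*Proof.* See Appendix E. $\square$

## 5 Discussion of MS-FedAvg

**Comparison of proofs:** The analysis in [1] rests on a drift lemma of the form used in [4], [5]. Such lemmas are proved by unrolling a recursion with growth factor $1+O(1/E)$. Analyses with imperfect averaging, such as [6], need a recursion for the consensus error and a lemma to sum it. Here these steps are replaced by the two inequalities (12) and (13), for three reasons.

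1) The norm $\|\cdot\|_T$ does not increase when a sequence is delayed and started at zero. The consensus error is therefore bounded in terms of itself.

2) We bound the *diameter* of the local path rather than its distance from the start. The diameter is also bounded in terms of itself, and it carries Assumption 4 from the last local step to all the others.

3) Lemma 1 is linear in the bias, so the three inequalities are solved by substitution.

**The single-server theorem:** The proof uses Assumption 4 only to bound the spread of the client gradients at one local step. That step may equally be $e=0$. For $M=1$, the same proof therefore gives [5, Theorem 1] under its own heterogeneity assumption, with $c=1/40$.

**Recovering the unweighted objective:** The maps $A$ and $R$ are conditional expectations for a uniformly random link. The proofs of (4), (5) and Theorem 1 apply to any positive distribution on links, with $1/\max_i\mu_i$ in place of $\bar N$. Giving link $(i,m)$ probability $1/(NM_i)$ leaves $A$ unchanged and makes each server weight client $i$ in proportion to $1/M_i$. This is the edge aggregation rule of [7] for equal data sizes. With that change to the algorithm, Theorem 1 holds for $f$ itself, with all means taken under the new distribution.

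**Limitations:** Our statements differ from [1, Theorem 1] in four ways.

1) The rate $\eta_g$ acts on increments, as explained in Section 3.

2) The network is connected, and the objective and global model carry the weights (3). Proposition 1(a) and (c) show why the objective must change and why connectivity is needed.

3) The constant $c$ depends on the network and, when $\lambda>0$, on $\eta_g$. Proposition 1(b) shows that the dependence on $\eta_g$ cannot be removed. It appears in Corollary 2 as the factor $\omega^2$.

4) For $\lambda>\frac12$ we need either a further learning-rate condition or the larger $\Delta$ of Theorem 2. We do not know whether this is necessary.

The partial-participation results of [1] are not treated here.

## 6 Related Work

The overlapping architecture comes from FedMes [3]. Later variants use overlapping clients as relays [8] or add a cloud server [7]. The analysis in [7] assumes strong convexity and bounded gradients, and its weights are designed to avoid overcounting shared clients. That unequal influence changes the objective of FedAvg is the objective inconsistency of Wang et al. [9]. Proposition 1(a) is an instance of it caused by coverage.

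The closest single-server result is that of Yang, Fang and Liu [5], whose bound has the form (7) with $M=1$. Recent work allows weaker noise and heterogeneity conditions through a longer chain of lemmas [10]. The closest results with imperfect averaging are those on decentralized SGD, especially Koloskova et al. [6].

The tools we use are known. Lemma 1 is a form of the standard analysis of SGD [11] with bias [12]. The split into mean and disagreement is standard in decentralized optimization [6], [13]. Closing a loop of inequalities between norms of whole sequences is the small-gain method, applied to distributed optimization by Nedić, Olshevsky and Shi [14]. Triangle inequalities for root-mean-square disagreement also appear in [15]. The penalized function in Appendix E is adapted from [16], [17]. Our contribution is the counterexamples, and the combination of these tools with the path diameter and (5) under Assumption 4.

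## 7 Conclusion

The published full-participation bound for MS-FedAvg fails for the unweighted objective. For the coverage-weighted objective on a connected network, a bound of the same form follows from one descent lemma and two uses of the triangle inequality, and it retains the linear speedup. It remains open whether weakly connected networks allow the whole range (6) with the original optimality gap.

## References

[1] Z. Qu, X. Li, J. Xu, B. Tang, Z. Lu, Y. Liu, "On the convergence of multi-server federated learning with overlapping area," arXiv:2208.07893, 2022. All comparisons refer to the main text of this version.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] D.-J. Han, M. Choi, J. Park, J. Moon, "FedMes: Speeding up federated learning with multiple edge servers," IEEE J. Sel. Areas Commun., 2021.

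[4] S. Reddi et al., "Adaptive federated optimization," ICLR, 2021.

[5] H. Yang, M. Fang, J. Liu, "Achieving linear speedup with partial worker participation in non-IID federated learning," ICLR, 2021.

[6] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," ICML, 2020.

[7] H. Liu, J. Xue, J. Xu, Y. Liu, Z. Lu, "Hybrid hierarchical federated learning over 5G/NextG wireless networking," arXiv:2604.09680, 2026.

[8] Y. Ji et al., "FedOC: Multi-server FL with overlapping client relays in wireless edge networks," arXiv:2509.19398, 2025.

[9] J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," NeurIPS, 2020.

[10] Z. Wang, K. Huang, K. H. Johansson, S. Pu, "On federated averaging with partial participation under a general variance condition," arXiv:2611.14239, 2026.

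[11] S. Ghadimi, G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," SIAM J. Optim., 2013.

[12] A. Ajalloeian, S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[13] X. Lian et al., "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," NeurIPS, 2017.

[14] A. Nedić, A. Olshevsky, W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," SIAM J. Optim., 2017.

[15] N. Kluger, A. Attia, T. Koren, "Near-optimal decentralized stochastic convex optimization over networks," arXiv:2606.04757, 2026.

[16] K. Yuan, Q. Ling, W. Yin, "On the convergence of decentralized gradient descent," SIAM J. Optim., 2016.

[17] J. Zeng, W. Yin, "On nonconvex decentralized gradient descent," IEEE Trans. Signal Process., 2018.

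## Appendix A: Proof of Lemma 1

Write $u=\nabla\varphi(y^t)$, $b=b^t$, $n=n^t$ and $\beta=\gamma\ell\le1$. Since $\mathbb E\langle u,n\rangle=0$,

$$\begin{aligned}
\frac2\gamma\,\mathbb E\big[\varphi(y^{t+1})-\varphi(y^t)\big]
&\le\mathbb E\big[-2\langle u,u+b\rangle+\beta\|u+b\|^2+2\beta\langle b,n\rangle+\beta\|n\|^2\big]\\
&\le\mathbb E\big[-\|u\|^2+(\|b\|+\sqrt\beta\,\|n\|)^2\big].
\end{aligned}$$

The second line uses $\beta\le\sqrt\beta\le1$ and $\|u+b\|^2-2\langle u,u+b\rangle=\|b\|^2-\|u\|^2$. Average over $t<T$ and use $\varphi(y^T)\ge\varphi_*$. Taking square roots and applying Minkowski's inequality gives the claim. $\square$

## Appendix B: Proof of Theorem 1

Let $g_i^{t,e}=\nabla F_i(x_i^{t,e})$ for $0\le e\le E$, and write the stochastic gradient in (1) as $g_i^{t,e}+z_i^{t,e}$. Let $x^{(e)},g^{(e)},z^{(e)}$ be the sequences in $t$ with $e$ fixed. Let $g$ and $z$ be the averages of $g^{(e)}$ and $z^{(e)}$ over $0\le e<E$. By (2), $x^{t,0}$ has mean $\bar w^t$, and

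$$x^{t+1,0}=Q\big(x^{t,0}-\gamma(g^t+z^t)\big),\qquad \bar w^{t+1}=\bar w^t-\gamma(\bar g^t+\bar z^t). \tag{9}$$

Put $s=\sigma/\sqrt E$ and $a=\alpha/\sqrt{1-\lambda}$, so that $r=s+a$. Given the past, the noises $z_i^{t,e}$ are centered and independent across clients. They are therefore pairwise orthogonal in $L^2$. Hence a sum of at most $E$ distinct $z^{(e)}$ has norm at most $\sqrt E\sigma=Es$. Likewise $\|\bar z\|_T\le s/\sqrt{\bar N}$, because $\mu_i\le1/\bar N$.

We relate the gradient, the consensus error and the diameter of the local path:

$$G=\|\nabla\tilde f(\bar w)\|_T,\qquad C=L\|x^{(0)}-\bar w\|_T,\qquad D=L\max_{0\le e,e'\le E}\|x^{(e)}-x^{(e')}\|_T .$$

All three are finite by Assumptions 1 and 3. Inequality (5) with $v_m=\nabla f_m(w_m^{t+1})$, together with Assumption 4, gives $\|(g^{(E)})^\perp\|_T\le a$. By Assumption 1, for every $e$,

$$\|(g^{(e)})^\perp\|_T\le a+D,\qquad \|\bar g^{(e)}-\nabla\tilde f(\bar w)\|_T\le L\|x^{(e)}-\bar w\|_T\le C+D. \tag{10}$$

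The same two bounds hold for the average $g$.

*Descent.* Let $\varepsilon$ be the sum of the first two terms in the bracket of (8). Apply Lemma 1 to the second equation of (9), with $\varphi=\tilde f$, $\ell=L$, $b=\bar g-\nabla\tilde f(\bar w)$ and $n=\bar z$. This gives

$$G\le\varepsilon+C+D. \tag{11}$$

*Consensus.* Since $(x^{0,0})^\perp=0$, the sequence $((x^{t+1,0})^\perp)_{t<T}$ has norm at least $C/L$. By (9), (4) and (10), $C\le\lambda\big(C+\gamma L(a+D+s)\big)$. Equivalently,

$$C\le\tau(r+D). \tag{12}$$

*Diameter.* For $e<e'$ we have $x^{(e)}-x^{(e')}=\eta_l\sum_{k=e}^{e'-1}(g^{(k)}+z^{(k)})$. By (10),

$$D\le\kappa\big(s+\max_k\|g^{(k)}\|_T\big)\le\kappa(r+G+C+2D). \tag{13}$$

Substituting (11) and then (12) into (13) gives $(1-q)D\le\kappa\big(\varepsilon+(1+2\tau)r\big)$. Also $G\le\varepsilon+\tau r+(1+\tau)D$ by (11) and (12). Since $(1+\tau)\kappa\le q$ and $(1+\tau)(1+2\tau)\kappa=\kappa+\tau q$,

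$$(1-q)G\le(1-q)(\varepsilon+\tau r)+q\varepsilon+(\kappa+\tau q)r=\varepsilon+(\kappa+\tau)r. \qquad\square$$

## Appendix C: Proof of Proposition 1

In (a) and (b), take $\mathcal N_1=\{1,2\}$, $\mathcal N_2=\{2\}$ and $F_1=\frac12(w-2)^2$. With $y_i=x_i^{t,0}-\gamma F_i'(x_i^{t,0})$, a round is

$$x_1^{t,0}=w_1^t,\qquad x_2^{t,0}=\tfrac12(w_1^t+w_2^t),\qquad w_1^{t+1}=\tfrac12(y_1+y_2),\qquad w_2^{t+1}=y_2 .$$

We have $\sigma_m=0$. If the $\alpha_{m,\theta}$ are bounded and $c$ is fixed, the right side of (7) tends to zero as $T\to\infty$ and then $\eta_l\to0$. It suffices to keep the left side bounded away from zero.

(a) Let $F_2=\frac12(w+1)^2$, $w_0=0$, $\eta_g=1$ and $\gamma=\eta_l\le\frac1{24}$. Suppose that $(w_1^t,w_2^t)=(u,-2u)$ with $0\le u\le\gamma$, as is true at $t=0$. Then $y_1=(1-\gamma)u+2\gamma\in[0,3\gamma]$ and $y_2=-y_1/2$. The next pair is $(y_1/4,-y_1/2)$, which has the same form. So all local and regional models stay in $[-\frac18,\frac18]$.

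The derivatives of $f=f_1$, $f_2$ and $\frac12(f_1+f_2)$ are $w-\frac12$, $w+1$ and $w+\frac14$. Each has modulus at least $\frac18$ on this interval. The gradient differences in Assumption 4 are at most $\frac32+\frac14$, so we may take $\alpha_{m,\theta}=2$.

(b) Let $F_2=w$, $w_0=-1$, $\eta_l\le1/\sqrt{30}$ and $\eta_g=1/\eta_l$, so that $\gamma=1$ and (6) holds. Then $(y_1,y_2)=(2,-2)$ in every round, and $(w_1^t,w_2^t)=(0,-2)$ for $t\ge1$. The function $\tilde f=\frac13(F_1+2F_2)$ has derivative $w/3$, and $\bar w^t\in\{-1,-\frac23\}$. Thus $|\tilde f'(\bar w^t)|\ge\frac29$ for all $t$. Assumption 4 holds with $\alpha_{m,\theta}=3$, because $F_1'(x_1^{t,1})\in[-3,0]$, $F_2'=f_2'=1$ and $f_1'(0)=-\frac12$.

(c) Take two disjoint one-client regions with $F_1=\frac12(w-1)^2$, $F_2=0$, $w_0=0$ and $\eta_g=1$. Assumption 4 holds with $\alpha_{m,\theta}=0$, so $\Psi=0$. However, $\bar w^t\in[0,\frac12]$, so $|\tilde f'(\bar w^t)|\ge\frac14$ for all $t$. $\square$

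## Appendix D: Proofs of Corollaries 1 and 2

We have $\kappa+\tau=\omega\kappa$. After expanding $r$, the bracket in (8) has four terms, so Cauchy–Schwarz gives

$$\min_{0\le t<T}\mathbb E|\nabla\tilde f(\bar w^t)|^2\le4K^2\left[\frac{2\Delta}{\gamma T}+\frac{L\eta_g\eta_l\sigma^2}{\bar N}+\omega^2L^2\eta_l^2\Big(E\sigma^2+\frac{E^2\alpha^2}{1-\lambda}\Big)\right]. \tag{14}$$

Since $\sum_\theta N_{m,\theta}=N_m$, the right side of (7) multiplied by $c$ is

$$\frac\Delta{M\gamma T}+L\eta_g\eta_l\sum_m\frac{\sigma_m^2}{2MN_m}+\frac{5EL^2\eta_l^2}{2M}\sum_m\sigma_m^2+15E^2L^2\eta_l^2\sum_{m,\theta}\Big(\frac{N_{m,\theta}}{MN_m}\Big)^2\alpha_{m,\theta}^2. \tag{15}$$

From $N_m\le S$ we obtain

$$\frac{N_m}{S\bar N}\le\frac M{N_m},\qquad \frac{N_m}S\le1,\qquad \frac{N_{m,\theta}}S\le\frac{M^2}p\Big(\frac{N_{m,\theta}}{MN_m}\Big)^2 .$$

Hence each of the four terms in the bracket of (14) is at most $2M^2\omega^2/(p(1-\lambda))$ times the matching term of (15). This gives the stated $c$.

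Condition (6) says that $\kappa\le1/\sqrt{30}$ and $\gamma L\le1$. If also $\tau\kappa\le1/\sqrt{30}$, then $q\le5/\sqrt{30}<11/12$, so $1/(1-q)<12$. If $\lambda\le\frac12$, then $\tau\le1$ and the extra condition holds. This proves Corollary 1.

In Corollary 2, $\kappa=T^{-1/2}\le1/\sqrt{30}$ and $\gamma L=\sqrt{E\bar N/T}\le1-\lambda$, so $\tau\le1$. Substitute these learning rates into (14) with $K=12$. $\square$

## Appendix E: Proof of Theorem 2

Keep the notation of Appendix B, with the larger $\Delta$ in $\varepsilon$. Inequalities (10)–(13) did not use $q<1$ and remain valid. On server families define

$$\Phi(v)=\sum_i\mu_iF_i\big((Av)_i\big)+\frac{\|v\|^2-\|Av\|^2}{2\gamma}.$$

Then $\Phi\ge\sum_i\mu_i\inf F_i$ and $\Phi(w^0)=\tilde f(w_0)$. Since $\gamma L\le1$,

$$\Phi(v+h)-\Phi(v)-\langle\nabla\Phi(v),h\rangle\le\frac L2\|Ah\|^2+\frac{\|h\|^2-\|Ah\|^2}{2\gamma}\le\frac{\|h\|^2}{2\gamma}.$$

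The gradient $\nabla\Phi(w^t)=Rg^{t,0}+(w^t-RAw^t)/\gamma$ has mean $\bar g^{t,0}$, and (2) can be written as

$$w^{t+1}=w^t-\gamma\big(\nabla\Phi(w^t)+R(g^t-g^{t,0})+Rz^t\big).$$

Lemma 1 with $\ell=1/\gamma$ gives $\|\bar g^{(0)}\|_T\le\|\nabla\Phi(w)\|_T\le\varepsilon+D+s$. Combining this with $\|g^{(k)}-g^{(0)}\|_T\le D$ and the first bound in (10) yields $\|g^{(k)}\|_T\le\varepsilon+r+3D$ for every $k$.

The first inequality in (13) now gives $D\le\kappa(\varepsilon+2r+3D)$, which does not involve $C$. Since $\kappa\le1/\sqrt{30}$, it follows that $D\le\frac12\varepsilon+5\kappa r$. Finally, (11), (12), $5\kappa<1$ and $1+\tau\le1/(1-\lambda)$ give

$$G\le\varepsilon+\tau r+(1+\tau)D\le\frac{3+\tau}2\,\varepsilon+(5\kappa+2\tau)r\le\frac5{1-\lambda}\big(\varepsilon+(\kappa+\tau)r\big). \qquad\square$$
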